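\documentclass[10pt]{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\newcommand{\pa}[1]{\left({#1}\right)}
\newcommand{\cro}[1]{\left[{#1}\right]}
\newcommand{\ac}[1]{\left\{{#1}\right\}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[A short proof of a Bernstein-type inequality]{A short proof of Baraud's Bernstein-type inequality for suprema of random processes and of his model selection bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random process, indexed by a countable subset of a finite-dimensional space, whose increments obey Bernstein's condition with respect to two norms. \citet{B10} bounded the deviations of its supremum by generic chaining. In the first part of this note we prove his inequality, under the same assumptions and with the constant $6.5$ in place of $18$, using one net and one application of the Cauchy--Schwarz inequality. The second part concerns his oracle inequality for non-Gaussian regression. We derive it from a projection onto a convex set, with a smaller penalty and with one of its two geometric parameters removed. For large values of the tuning parameter, the coefficient of the remainder in the original statement has to be amended, as a counter-example shows.
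\end{abstract}
\maketitle

\section{Introduction}

\subsection{What does this note prove?}
The central result of \citet{B10} is the inequality
\begin{equation}\label{baraud}
\P\cro{\sup_{t\in T}\pa{X_t-X_{t_0}}\ge \kappa\pa{\sqrt{v^2(D+x)}+b(D+x)}}\le e^{-x},\qquad \forall x\ge 0,
\end{equation}
with $\kappa=18$. Here $T$ lies in a space of dimension $D$, the increments of $(X_t)_{t\in T}$ satisfy a Bernstein condition involving two norms, and $v$ and $b$ measure the size of $T$ in these norms.

Our main purpose is to give a short proof of~\eqref{baraud}. We attach to each ball of $T$ an exponential moment of the supremum over that ball, normalized by the radius, and we call $M$ the supremum of these moments. Covering a ball by $5^D$ balls of half its radius gives
\begin{equation}\label{self}
M\le 5^D\sqrt{AM},
\end{equation}
where $A$ bounds the Laplace transform of a single increment. Hence $M\le 25^DA$, and Markov's inequality yields~\eqref{baraud} with $\kappa=6.5$.

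Baraud uses~\eqref{baraud} to prove an oracle inequality for penalized least squares. We give a short proof of that result as well. The two proofs are independent of each other, and the references below serve only for attribution.

\subsection{Earlier ways of bounding the supremum}
The original proof of~\eqref{baraud} follows \citet{T05}. It builds a nested sequence of partitions for each norm and intersects the two sequences. It then expands $X_t-X_{t_0}$ along a chain, assigns a deviation level to each scale, and sums the resulting series. Later work includes the chaining along a tree of \citet{GL13} and the bound for mixed tails of \citet[Theorem~3.5]{D15}. These cover more general index sets, and they also rest on approximations of $T$ at many scales.

The closest work applies chaining to the Laplace transform, the scales being combined by H\"older's inequality with geometric weights. See \citet{BK00} and, above all, \citet[Theorem~2.2]{GS09}. The latter bound involves the local entropy $\sum_{k\ge1}2^{-k}\log N_k$, where $N_k$ is the covering number of a ball at relative scale $2^{-k}$. For $N_k=5^{kD}$ this sum is $D\log 25$. Our estimate $M\le 25^DA$ is therefore the one their method gives once the two norms are merged, and our contribution is its proof. Iterating~\eqref{self} would bring back a chain, but~\eqref{self} can simply be solved. This dispenses with the sequence of nets, the maps linking them, the telescoping expansion, the many-factor H\"older inequality and the entropy series.

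The model for the argument is the familiar treatment of a \emph{linear} process on a ball, whose supremum is at most its maximum over a $1/2$-net plus half of the same supremum \citep[see][Theorem~1.19]{RH23}. Without linearity, the suprema over the small balls are distinct random variables and this pathwise inequality is lost. Taking the worst case over all balls, as is done in induction on scales in harmonic analysis, restores it at the level of exponential moments. We have not found this version of the argument in the literature.

\subsection{$\chi^2$-type random variables and model selection}
In the scheme of \citet{BM01}, a penalty is calibrated by bounding the squared norm $|\Pi_S\xi|_2^2$ of projections of the noise $\xi$. Baraud does so on an event where $|\Pi_S\xi|_\infty$ is small. This event depends on $S$, and so his penalty involves the $\ell_\infty$ operator norms of the projectors onto sums of two models.

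For subgaussian noise, integration against an auxiliary Gaussian vector is a well-known alternative to nets \citep[see][]{HKZ12}. \citet[Sections~6 and~7]{S13} adapts it to Baraud's setting, under a restriction that ties the truncation level to the noise parameters and the dimension. We show that, on a single event common to all the models, the noise satisfies a subgaussian bound in every relevant direction, whatever the truncation level. Gaussian integration then applies unchanged. Our use of the nearest point of a convex set in this step is akin to the use of dominating points in large deviations \citep{N83}.

\subsection{Plan and notation}
Section~\ref{sec:sup} states the deviation inequality and Section~\ref{sec:stat} the statistical results. Their proofs are in Section~\ref{sec:proofs}. Results of \citet{B10} are numbered as in the arXiv version.

On $\R^n$, with $n\ge2$, we write $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|_p$ for the $\ell_p$ norm, $(e_i)$ for the canonical basis and $\Pi_S$ for the orthogonal projector onto a subspace $S$. A finite set $I$ has $|I|$ elements, and $x_+=\max\{x,0\}$.

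\section{A self-bounding argument for suprema of random variables}\label{sec:sup}

Let $S$ be a real linear space of finite dimension $D$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be any two norms on it. Given a countable set $T\subset S$, a point $t_0\in T$ and real random variables $(X_t)_{t\in T}$, put
\[
Z=\sup_{t\in T}\pa{X_t-X_{t_0}}\qquad\text{and}\qquad \overline Z=\sup_{t\in T}|X_t-X_{t_0}|.
\]
The hypotheses are those of Theorem~2 in \citet{B10}.

\begin{Ass}\label{A1}
There is a constant $c\ge0$ such that
\[
\E\cro{e^{\lambda(X_t-X_s)}}\le\exp\cro{\frac{\lambda^2\|t-s\|_2^2}{2(1-\lambda c\|t-s\|_\infty)}}
\]
whenever $s,t\in T$, $\lambda\ge0$ and $\lambda c\|t-s\|_\infty<1$.
\end{Ass}

\begin{Ass}\label{A2}
For some $v>0$ and $b\ge0$, every $t\in T$ satisfies $\|t-t_0\|_2\le v$ and $c\|t-t_0\|_\infty\le b$.
\end{Ass}

\begin{thm}\label{main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Let $x\ge0$ and $y=D\log25+x$. Then
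\[
\P\cro{Z\ge 2v\sqrt{2y}+2by}\le e^{-x}\qquad\text{and}\qquad
\P\cro{\overline Z\ge 2v\sqrt{2y}+2by}\le 2e^{-x}.
\]
\end{thm}

Since $y\le(D+x)\log25$ and $\log 25\ge2$, inequality~\eqref{baraud} and its two-sided version follow with $\kappa=2\log25<6.5$, and a fortiori with $\kappa=18$.

\section{Model selection in regression}\label{sec:stat}

We observe $Y=f+\xi$, where $f\in\R^n$ is unknown. The coordinates of $\xi$ are independent, and there are known constants $\sigma,c\ge0$ such that
\[
\log\E\cro{e^{\lambda\xi_i}}\le\frac{\lambda^2\sigma^2}{2(1-c|\lambda|)}\qquad\text{whenever } c|\lambda|<1 .
\]
We use this only through its consequence
\begin{equation}\label{noise}
\log\E\cro{e^{\langle t,\xi\rangle}}\le\frac{\sigma^2|t|_2^2}{2(1-c|t|_\infty)}\qquad\text{for all } t\in\R^n \text{ with } c|t|_\infty<1 .
\end{equation}

\subsection{A subgaussian bound after truncation}

\begin{prop}\label{trunc}
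Suppose that $\sigma>0$. Let $V$ be a subspace of $\R^n$, let $w\ge0$, and set $\tau=\sigma^2+cw$ and $\Omega=\ac{|\Pi_V\xi|_\infty\le w}$. Then
\begin{equation}\label{subg}
\E\cro{e^{\langle t,\xi\rangle/\tau}\,\ind_\Omega}\le e^{|t|_2^2/(2\tau)},\qquad\forall t\in V,
\end{equation}
and every subspace $S\subset V$ of dimension $D$ satisfies
\begin{equation}\label{chi}
\E\cro{e^{|\Pi_S\xi|_2^2/(3\tau)}\,\ind_\Omega}\le 3^{D/2}\le e^D.
\end{equation}
\end{prop}

With $V=S$, Markov's inequality gives
\[
\P\cro{|\Pi_S\xi|_2^2\ge3(\sigma^2+cw)(D+x),\ |\Pi_S\xi|_\infty\le w}\le e^{-x}.
\]
This is the $\chi^2$ bound of Baraud's Theorem~5, with $3(\sigma^2+cw)$ in place of $324\sigma^2+36cw$.

\subsection{The oracle inequality}
Let $\ac{S_m,\ m\in\M}$ be a countable collection of subspaces of $\R^n$, with dimensions $D_m$, and let $\Delta_m\ge0$ be weights such that $\Sigma=\sum_m e^{-\Delta_m}$ is finite. Write $\hat f_m=\Pi_{S_m}Y$, and let $\hat m$ be a minimizer over $\M$ of $|Y-\hat f_m|_2^2+\pen(m)$. For $z\ge0$, define
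\[
V=\sum_{m\in\M}S_m,\qquad \Lambda_2=\max_{i}|\Pi_Ve_i|_2,\qquad u_0=(c+\sigma)\Lambda_2\log(n^2e^z).
\]

\begin{thm}\label{selmod}
Let $K>1$, $z\ge0$ and $\tau=\sigma^2+4cu_0$. If $\pen(m)\ge6K\tau(D_m+\Delta_m)$ for all $m\in\M$, then
\begin{align*}
\E\cro{|f-\hat f_{\hat m}|_2^2}\le{}&\frac{K+1}{K-1}\inf_{m\in\M}\pa{|f-\Pi_{S_m}f|_2^2+\pen(m)}\\
&+\frac{K^2}{K-1}\pa{6\tau\Sigma+\sqrt e\,u_0^2e^{-z}}.
\end{align*}
\end{thm}

Baraud's Theorem~3 is expressed through the larger quantity $u=\overline\Lambda_\infty u_0$, where
\[
\overline\Lambda_\infty=1\vee\sup_{m,m'\in\M}\max_i|\Pi_{S_m+S_{m'}}e_i|_1,
\]
and through
\[
C(K)=\frac{K(K^2+K-1)}{(K-1)^3},\qquad R=(324\sigma^2+36cu)\Sigma+2u_0^2e^{-z}.
\]
In these terms, Theorem~\ref{selmod} has the following consequence.

\begin{cor}\label{cor}
Let $K>1$ and $z\ge0$. If $\pen(m)\ge K(324\sigma^2+36cu)(D_m+\Delta_m)$ for all $m\in\M$, then
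\begin{equation}\label{oracle}
\E\cro{|f-\hat f_{\hat m}|_2^2}\le C(K)\inf_{m\in\M}\pa{\E\cro{|f-\hat f_m|_2^2}+\pen(m)}+\frac{5K^2}{6(K-1)}\,R.
\end{equation}
The coefficient of $R$ is less than $K^3/(K-1)^2$ for every $K>1$, and less than $C(K)$ for $1<K\le3$.
\end{cor}

Baraud's computation produces the coefficient $K^3/(K-1)^2$ in front of $R$, and this is the one displayed in his Corollary~1. His Theorem~3 is printed with the coefficient $C(K)$ instead. Thus~\eqref{oracle} gives the first form for all $K>1$ and the printed form for $K\le3$. Subsection~\ref{sec:counter} shows that the printed form cannot hold for all $K$.

Removing $\overline\Lambda_\infty$ widens the range of application. Suppose that the models consist of trigonometric polynomials of degree at most $\overline D<n/2$, sampled at the points $i/n$. Then $\Lambda_2^2\le(2\overline D+1)/n$. For $z$ of order $\log n$, the factor $\tau$ therefore stays bounded for $\overline D$ up to order $n/\log^2n$. Baraud's Proposition~3 allows $\overline D$ up to order $\sqrt n/\log n$.

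\subsection{A counter-example for large $K$}\label{sec:counter}
Take $\xi$ standard Gaussian, $\sigma=1$ and $c=z=0$. For $1\le m<n$, let $S_m=\R(e_m+e_n)$, $\Delta_m=0$ and $\pen(m)=324K$. Let $f=100e_1+20Ke_n$. Then $\hat m$ maximizes $|Y_m+Y_n|$, so that
\[
\lim_{K\to\infty}\P(\hat m=1)=\P\pa{100+\xi_1>\max_{2\le m<n}\xi_m}.
\]
Fix $n$ so large that this limit is less than $1/4$. The squared distance from $f$ to $S_1$ is $\beta=(20K-100)^2/2$. The squared distance to any other model is $200K^2+100^2\ge\beta+2000K$. For $K$ large, it follows that
\[
\E\cro{|f-\hat f_{\hat m}|_2^2}\ge\beta+1500K.
\]
On the other hand, $R$ does not depend on $K$ and $C(K)=1+4/K+O(K^{-2})$. With $C(K)$ in front of $R$, the right-hand side of~\eqref{oracle} would be at most
\[
C(K)(\beta+1+324K+R)=\beta+1124K+O(1),
\]
which is smaller than the risk when $K$ is large.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{main}}
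Endow $S$ with the norm
\[
\|t\|=\max\ac{\|t\|_2/v,\ c\|t\|_\infty/b}.
\]
If $b=0$, omit the second term; in that case $c\|t-s\|_\infty=0$ for all $s,t\in T$. For $s\in T$ and $r>0$, let $B(s,r)=\ac{t\in T:\ \|t-s\|\le r}$, so that $T=B(t_0,1)$. Fix $\lambda>0$ with $\lambda b<1$. Assumption~\ref{A1}, used with $\lambda/r$ in place of $\lambda$, gives
\begin{equation}\label{incr}
\E\cro{e^{\lambda(X_t-X_s)/r}}\le A:=\exp\cro{\frac{\lambda^2v^2}{2(1-\lambda b)}},\qquad\forall t\in B(s,r).
\end{equation}
We claim that
\begin{equation}\label{laplace}
\E\cro{e^{\lambda Z/2}}\le25^DA.
\end{equation}
By monotone convergence, it suffices to prove this when $T$ is finite. Set
\[
W(s,r)=\max_{t\in B(s,r)}e^{\lambda(X_t-X_s)/(2r)}\qquad\text{and}\qquad M=\sup_{s\in T,\ r>0}\E\cro{W(s,r)}.
\]
By~\eqref{incr} and Jensen's inequality, $M\le|T|\sqrt A$. In particular, $M$ is finite.

Given $s$ and $r$, choose a maximal subset $\NN$ of $B(s,r)$ whose points are more than $r/2$ apart. The balls of $S$ with radius $r/4$ and centers in $\NN$ are disjoint and lie in a ball of radius $5r/4$. Comparing volumes gives $|\NN|\le5^D$. By maximality, each $t\in B(s,r)$ belongs to $B(s',r/2)$ for some $s'\in\NN$. Writing $X_t-X_s=(X_{s'}-X_s)+(X_t-X_{s'})$, we get
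\[
W(s,r)\le\sum_{s'\in\NN}\sqrt{e^{\lambda(X_{s'}-X_s)/r}}\;\sqrt{W(s',r/2)}.
\]
By the Cauchy--Schwarz inequality and~\eqref{incr}, each term has expectation at most $\sqrt{AM}$. Hence $M\le5^D\sqrt{AM}$, that is, $M\le25^DA$. Since $e^{\lambda Z/2}=W(t_0,1)$, this proves~\eqref{laplace}.

The theorem is trivial for $x=0$. For $x>0$, take $\lambda=\sqrt{2y}/(v+b\sqrt{2y})$. Then $\lambda b<1$ and $\lambda(v\sqrt{2y}+by)=y+\log A$, so Markov's inequality and~\eqref{laplace} yield
\[
\P\cro{Z\ge2v\sqrt{2y}+2by}\le25^De^{-y}=e^{-x}.
\]
The process $(-X_t)_{t\in T}$ satisfies the same assumptions, and the bound for $\overline Z$ follows.\qed

\subsection{Proof of Proposition~\ref{trunc}}
Fix $t\in V$, and let $p$ be its Euclidean projection onto the closed convex set $\mathcal C=\ac{q\in V:\ |q|_\infty\le w}$. Then $\langle t-p,q-p\rangle\le0$ for all $q\in\mathcal C$. On $\Omega$ we may take $q=\Pi_V\xi$, and since $t-p\in V$ this gives
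\[
\langle t,\xi\rangle\le\langle p,\xi\rangle+\langle t-p,p\rangle.
\]
Moreover $1-c|p|_\infty/\tau\ge\sigma^2/\tau>0$, so~\eqref{noise} implies $\log\E[e^{\langle p,\xi\rangle/\tau}]\le|p|_2^2/(2\tau)$. Therefore
\[
\E\cro{e^{\langle t,\xi\rangle/\tau}\,\ind_\Omega}\le\exp\cro{\frac{|p|_2^2+2\langle t-p,p\rangle}{2\tau}}=\exp\cro{\frac{|t|_2^2-|t-p|_2^2}{2\tau}},
\]
which proves~\eqref{subg}.

Now let $g$ be a standard Gaussian vector of $S$, independent of $\xi$. Apply~\eqref{subg} to $t=\sqrt{2\tau/3}\,g$ and integrate over $g$. By Fubini's theorem, the left-hand side becomes that of~\eqref{chi}. The right-hand side becomes $\E[e^{|g|_2^2/3}]=3^{D/2}$.\qed

\subsection{Proof of Theorem~\ref{selmod}}
Fix $m\in\M$ and set $f_m=\Pi_{S_m}f$. As in \citet{BGH14}, we enlarge each model by one fixed direction. For $m'\in\M$, let $\chi_{m'}$ be the Euclidean norm of the projection of $\xi$ onto $S_{m'}+\R f_m$. This is a subspace of $V$ of dimension at most $D_{m'}+1$.

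The definitions of $\hat m$ and $\hat f_m$ give $|Y-\hat f_{\hat m}|_2^2+\pen(\hat m)\le|Y-f_m|_2^2+\pen(m)$. Expanding the squares, we obtain
\[
|f-\hat f_{\hat m}|_2^2\le|f-f_m|_2^2+2\langle\xi,\hat f_{\hat m}-f_m\rangle+\pen(m)-\pen(\hat m).
\]
The cross term satisfies
\begin{align*}
2\langle\xi,\hat f_{\hat m}-f_m\rangle&\le2\chi_{\hat m}\pa{|f-\hat f_{\hat m}|_2+|f-f_m|_2}\\
&\le K^{-1}|f-\hat f_{\hat m}|_2^2+K^{-1}|f-f_m|_2^2+2K\chi_{\hat m}^2.
\end{align*}
With $Q=\pa{\chi_{\hat m}^2-3\tau(D_{\hat m}+\Delta_{\hat m})}_+$, the condition on the penalty leads to
\[
(K-1)|f-\hat f_{\hat m}|_2^2\le(K+1)|f-f_m|_2^2+K\pen(m)+2K^2Q.
\]
It is thus enough to show that
\begin{equation}\label{EQ}
\E[Q]\le3\tau\Sigma+\tfrac12\sqrt e\,u_0^2e^{-z}.
\end{equation}
If $\sigma=0$ or $V=\{0\}$, then $\Pi_V\xi=0$ and $Q=0$ almost surely. Otherwise, let $\Omega=\ac{|\Pi_V\xi|_\infty\le4u_0}$. The inequality $x_+\le e^{x-1}$, followed by~\eqref{chi} with $w=4u_0$, gives
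\[
\E\cro{Q\ind_\Omega}\le3\tau\sum_{m'\in\M}e^{-D_{m'}-1-\Delta_{m'}}\,\E\cro{e^{\chi_{m'}^2/(3\tau)}\ind_\Omega}\le3\tau\Sigma.
\]

To treat $\Omega^c$, put $a=(c+\sigma)\Lambda_2$, $L=\log(n^2e^z)$ and $U=|\Pi_V\xi|_\infty/a$. Then $u_0=aL$, $\Omega^c=\{U>4L\}$ and $Q\le|\Pi_V\xi|_2^2\le na^2U^2$. The variable $U$ is the maximum of $\langle t,\xi\rangle$ over the $2n$ vectors $t=\pm\Pi_Ve_i/a$. Each of them satisfies $|t|_\infty\le|t|_2\le1/(c+\sigma)$, so the right-hand side of~\eqref{noise} is at most $1/2$. Hence $\E[e^U]\le2n\sqrt e$. As $x^2e^{-x}$ decreases on $[2,\infty)$ and $4L\ge2$,
\[
\E\cro{Q\ind_{\Omega^c}}\le na^2(4L)^2e^{-4L}\,\E\cro{e^U}\le32\sqrt e\,u_0^2e^{-z}e^{-3L}.
\]
Finally, $e^{-3L}\le n^{-6}\le1/64$, and~\eqref{EQ} follows.\qed

\subsection{Proof of Corollary~\ref{cor}}
Since $u_0\le u$, we have $6\tau\le\frac56(324\sigma^2+36cu)$, so Theorem~\ref{selmod} applies. Together with $\sqrt e\le5/3$, this also gives $6\tau\Sigma+\sqrt e\,u_0^2e^{-z}\le\frac56R$. Next, $|f-\Pi_{S_m}f|_2\le|f-\hat f_m|_2$ and
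\[
C(K)=\frac{K}{K-1}\pa{1+\frac3{K-1}+\frac1{(K-1)^2}}.
\]
The factor in parentheses exceeds $1+1/K$, which proves~\eqref{oracle}. For $K\le3$ it is at least $11/4>5K/6$, so the coefficient of $R$ is less than $C(K)$. The comparison with $K^3/(K-1)^2$ follows from $5/6<K/(K-1)$.\qed

\end{document}
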